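\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
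\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}
\title{Iterated Myriad Filters and a Well-Posed Flow\\ with Perona--Malik Initial Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the scale space of the generalized myriad filter, the joint maximum likelihood estimator of the location and the scale of a Cauchy distribution. The filter is iterated on periodic images with a fixed square window, and both parameters are handed on to the next pass.

First, we consider a bounded, almost everywhere continuous image in Cauchy noise. The noise level is unknown and may be any function of the same kind that is bounded away from zero. For windows of at least five pixels, the iteration converges under grid refinement to the harmonic map heat flow into the hyperbolic plane, started at the clean image and the true noise level.

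Second, we treat noise level zero, where the initial data lie at infinity. For a class of piecewise smooth images without flat parts, the flow has exactly one solution of logarithmic growth, and this solution depends H\"older continuously on the image within the class. It is the limit for vanishing noise, and also the limit of the iteration started with a polynomially small scale. Nevertheless, its initial velocity is a forward-backward diffusion operator of Perona--Malik type, and regular jump edges stay sharp on the diffusion scale as time tends to zero.
\end{abstract}

\section{Introduction}
Mean, median and myriad filters are the maximum likelihood (ML) estimators for Gaussian, Laplacian and Cauchy noise. The effect of the first two on an image is explained by partial differential equations. Iterated mean filtering tends to the heat equation. Iterated median filtering moves level lines by curvature, see \cite{BG95,Eva93,GM97} and, for a recent refinement, \cite{KL26}.

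The Cauchy loss is not convex, and for nonconvex losses this theory meets an obstacle. Expanding a single filter step, Welk and Weickert \cite{WW21} associated with the order-$p$ mean the planar equation $u_t=u_{\xi\xi}+(p-1)u_{\eta\eta}$, where $\eta$ is the gradient direction and $\xi$ the level line direction. For $p<1$ it diffuses backward across edges. The same mechanism drives the model of Perona and Malik \cite{PM90}, and it is responsible both for edge enhancement and for ill-posedness \cite{Kic97}. Backward diffusion cannot occur in a scalar scale space with a comparison principle \cite{AGLM93}. The usual well-posed substitutes introduce a smoothing length \cite{CLMC92} or a delay time \cite{Ama07,NS92}.

Laus, Pierre and Steidl \cite{LPS18} proposed the \emph{generalized myriad filter} (GMF), which estimates the scale $\gamma$ along with the gray value $a$; a multivariate version is given in \cite{LS19}. They observed that the estimated scale is large at edges, and that estimating it pays off even if the noise level is known. In this paper we show that the second parameter also removes the obstacle above. If each pass hands on the pair $(a,\gamma)$, then the limit equation is
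\begin{equation}\label{flow}
\partial_t a=\gamma^2\divv\Bigl(\frac{\nabla a}{\gamma^2}\Bigr),\qquad
\partial_t\gamma=\Delta\gamma+\frac{|\nabla a|^2-|\nabla\gamma|^2}{\gamma}.
\end{equation}
This system has no parameter. It is the harmonic map heat flow for $a+\ii\gamma$ in the hyperbolic plane, and we call it the \emph{myriad flow}. We prove the following for periodic images in any dimension.
\begin{itemize}
\item Let an image $u$ be corrupted by Cauchy noise of level $\gamma_*(x)$. Assume that $u$, $\gamma_*$ and $1/\gamma_*$ are bounded and almost everywhere continuous. For each fixed square window of at least five pixels, such as the $3\times3$ window of \cite{LPS18}, the iterated GMF converges to the solution of \eqref{flow} with initial value $(u,\gamma_*)$. The filter is not told $\gamma_*$ (Theorem~\ref{thm:noisy}).
\item Let $f$ be piecewise smooth without flat parts, in the sense of Definition~\ref{def:adm}. Then \eqref{flow} has a unique solution of logarithmic growth with the singular initial value $(f,0)$. Among such images with the same constants, it depends H\"older continuously on $f\in L^1$ (Theorem~\ref{thm:well}). The iterated GMF converges to it if the initial scale is polynomially small in the mesh size (Theorem~\ref{thm:clean}).
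\item Where $f$ is $C^4$ and away from its singular set, this solution satisfies
\begin{equation}\label{PM}
a=f+t\,\PP f+O(t^{3/2}),\qquad \PP f\coloneqq|\nabla f|^2\divv\Bigl(\frac{\nabla f}{|\nabla f|^2}\Bigr)=\Delta f-2f_{\eta\eta}.
\end{equation}
Regular jump edges are not blurred on the length scale $\sqrt t$ as $t\to0$ (Theorem~\ref{thm:short}).
\end{itemize}
Up to the positive factor $|\nabla f|^2$, the operator $\PP$ is the Perona--Malik operator $\divv(\nabla f/(\lambda^2+|\nabla f|^2))$ with $\lambda=0$, also known as balanced forward-backward diffusion \cite{KS02}. In one dimension, $\PP f=-f''$. The flow thus starts like the backward heat equation, although it exists for all times and obeys a maximum principle. We do not claim that $a$ solves the Perona--Malik equation for $t>0$.

Several ingredients are known. The hyperbolic geometry of Cauchy estimation is described in \cite{McC96,Sev23}, and the ML estimator is the conformal barycenter of Douady and Earle \cite{DE86}. Barycenters of this type for interior points appear in \cite{JK24}. Images with values in the hyperbolic plane were processed in \cite{AV14,BB24}. Closest to our first result are the constructions of harmonic maps and of their heat flow from Riemannian means by Jost \cite{Jos94} and Sturm \cite{Stu05}. There the data lie inside the target, whereas gray values lie on its ideal boundary. Harmonic maps with ideal boundary values at \emph{spatial} infinity are the subject of \cite{LT93} and of the work on the Schoen conjecture \cite{BH17,Mar17}. Theorem~\ref{thm:well} is a parabolic counterpart in which the whole initial map is at infinity. We are not aware of an earlier treatment of this initial value problem, or of a continuum limit for myriad filters.

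\textbf{Outline of the paper}: Section~\ref{sec:geo} fixes the geometric notation. In Section~\ref{sec:filter} we define the iteration and state its contraction and comparison properties. Section~\ref{sec:flow} is devoted to the flow and Section~\ref{sec:conv} to the convergence of the iteration. Two explicit solutions are given in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}. All proofs are collected in Appendices~\ref{app:filter}--\ref{app:conv}.

\section{Cauchy Distribution and the Hyperbolic Plane}\label{sec:geo}
We identify the Cauchy distribution with location $a$ and scale $\gamma$ with the point $z=a+\ii\gamma$ of the upper half-plane $\HH$, and write $C(z)$. The metric $|\mathrm{d}z|/\im z$ has the distance function
\[
\cosh\dist(z,q)=1+\frac{|z-q|^2}{2\im z\im q}.
\]
The chart
\[
\varphi_z(q)\coloneqq\frac{q-z}{q-\bar z}
\]
maps $\HH$ isometrically onto the Poincar\'e disc, and $|\varphi_z(q)|=\tanh(\dist(z,q)/2)$. It transforms $C(z)$ into the uniform distribution on the unit circle. Hence $C(z)$ is invariant under hyperbolic rotations about $z$.

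Convexity on $\HH$ always refers to geodesics. The function $\dist$ is convex on $\HH\times\HH$. For $c\in\R$ and $R>0$, the sets $\{|q-c|\le R\}$ and $\{|q-c|\ge R\}$ are convex, and so are the distances to them. The function $\log|q-c|$ is $1$-Lipschitz, and the Busemann function $\log(|q-c|^2/\im q)$ is convex and $1$-Lipschitz.

We also use the hyperboloid model $X\colon\HH\to\R^3$ with the form $\langle X,Y\rangle=-X_0Y_0+X_1Y_1+X_2Y_2$. It satisfies $X(\ii)=(1,0,0)$ and
\begin{equation}\label{mink}
\cosh\dist(z,q)=-\langle X(z),X(q)\rangle.
\end{equation}

Images are functions on $\T=\R^d/\mathbb Z^d$, regarded as periodic functions on $\R^d$. The heat semigroup $\e^{t\Delta}$ is the convolution with the Gaussian kernel $K_t$. It maps $L^1(\T)$ to $L^\infty(\T)$ with norm at most $C(1+t^{-d/2})$. A \emph{subsolution} is a continuous function $U$ with $(\partial_t-\Delta)U\le0$ in the sense of distributions. Positive constants $c,C$ may change from line to line.

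\section{The Iterated Generalized Myriad Filter}\label{sec:filter}
The results of this section are proved in Appendix~\ref{app:filter}. For $z_1,\dots,z_k\in\HH\cup\R$ and positive weights $w_j$ with sum one, let
\begin{equation}\label{gmf}
G(z_1,\dots,z_k)\coloneqq\argmin_{z\in\HH}\ \sum_{j=1}^k w_j\log|z_j-\bar z|^2-\log\im z .
\end{equation}
For real $z_j$, this is the GMF. If no value carries total weight $\frac12$ or more, the objective has exactly one critical point, which is its minimizer, see \cite{Cop75} and \cite[Theorem~3.1]{LPS18}. In complex notation, the likelihood equations read
\begin{equation}\label{crit}
\sum_{j}w_j\varphi_z(z_j)=0 .
\end{equation}
For $z_j\in\HH$ and $Y_j\sim C(z_j)$, Poisson's formula gives $\E\log|Y_j-\bar z|^2=\log|z_j-\bar z|^2$. So \eqref{gmf} is then the ML fit of one Cauchy distribution to the mixture $\sum_jw_jC(z_j)$. In this way the GMF can be applied to its own output.

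Let $\GG_h=h\mathbb Z^d/\mathbb Z^d$ with $1/h\in\mathbb N$ be the pixel grid. We fix $m\ge1$ and use uniform weights on the window $W=h\{-m,\dots,m\}^d$. Its covariance matrix is $2\tau I$, where
\[
\tau\coloneqq\tfrac16m(m+1)h^2
\]
will be the time step.

\begin{algorithm}[!ht]
\caption{Iterated Generalized Myriad Filter}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} image $z_0\colon\GG_h\to\R$ or $z_0\colon\GG_h\to\HH$
\For{$n=0,1,\ldots$}
\State $z_{n+1}(x)\coloneqq G\bigl((z_n(x+v))_{v\in W}\bigr),\quad x\in\GG_h$
\EndFor
\end{algorithmic}
\end{algorithm}

For real input, the first pass is the local GMF of \cite{LPS18}. The later passes are stable for the following reason.

\begin{lemma}\label{lem:G}
For $z_j,z_j'\in\HH$ the following holds.
\begin{enumerate}[\normalfont(i)]
\item The minimizer in \eqref{gmf} exists and is the only solution of \eqref{crit}. The map $G$ commutes with the isometries of $\HH$.
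\item $\dist\bigl(G((z_j)_j),G((z_j')_j)\bigr)\le\max_j\dist(z_j,z_j')$.
\item $\cosh\dist\bigl(G((z_j)_j),q\bigr)\le\sum_jw_j\cosh\dist(z_j,q)$ for all $q\in\HH$.
\end{enumerate}
\end{lemma}

By (ii), the iteration never leaves a hyperbolic ball that contains the data. However, (ii) does not show that a large error on a small set fades out. For this we need a sharper statement. It says that the distance to a slowly varying configuration is averaged linearly up to third order.

\begin{lemma}\label{lem:comp}
Let $p,z_j,z_j'\in\HH$, $b_j\ge0$, $b=\sum_jw_jb_j$ and $0<\delta\le\frac12$. Assume that
\[
|\varphi_p(z_j')|\le\delta,\qquad\Bigl|\sum_jw_j\varphi_p(z_j')\Bigr|\le\delta^3,\qquad|b_j-b|\le\delta,\qquad\dist(z_j,z_j')\le b_j
\]
for all $j$. Then $\dist(G((z_j)_j),p)\le b+C\delta^3$ with an absolute constant $C$.
\end{lemma}

\section{The Myriad Flow}\label{sec:flow}
For $Z=a+\ii\gamma$, system \eqref{flow} becomes $\partial_tZ=\Delta Z+\ii\,(\nabla Z\cdot\nabla Z)/\im Z$, the harmonic map heat flow into $\HH$. Solutions are understood to be smooth for $t>0$. The results of this section are proved in Appendix~\ref{app:flow}.

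\subsection{Positive Initial Scale}
The following facts are essentially due to Eells and Sampson \cite{ES64} and Hartman \cite{Har67}.

\begin{proposition}\label{prop:flow}
\begin{enumerate}[\normalfont(i)]
\item If $Z,Z'$ are solutions, then $\dist(Z,Z')$ is a subsolution, and so is $\Psi(Z)$ for every convex $\Psi\colon\HH\to\R$. If $Z'$ solves \eqref{flow} only up to a residual of hyperbolic length at most $R$, then $\dist(Z,Z')-Rt$ is a subsolution.
\item Let $z_*\colon\T\to\HH$ be measurable with relatively compact range. There is exactly one solution on $\T\times(0,\infty)$ with relatively compact range that tends to $z_*$ in $L^1$ as $t\to0$.
\item Let $Z$ be a solution on $\T\times(0,\infty)$ with $\dist(Z,\ii)\le\Lambda$, where $\Lambda\ge1$. Put $p=Z(x,t)$ and $\lambda=\sqrt t/\Lambda$. Then $|\partial_t^j\nabla^k(\varphi_p\circ Z)|\le C_{j,k}\lambda^{-2j-k}$ at all $(x',t')$ with $|x'-x|\le\lambda$ and $|t'-t|\le\lambda^2/4$.
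\end{enumerate}
\end{proposition}

\subsection{Vanishing Initial Scale}
A noise-free image has $\gamma=0$ and is at infinite distance from all initial values in Proposition~\ref{prop:flow}. We consider the following class.

\begin{definition}\label{def:adm}
Let $A\ge1$. A function $f\colon\T\to[-A,A]$ is \emph{$A$-admissible} if there is a nonempty closed set $\Sigma$ such that $f$ is $C^2$ on $\Omega=\T\setminus\Sigma$ and
\[
|\nabla f|\ge\varrho^A/A,\quad|\nabla f|+|\nabla^2f|\le A\varrho^{-A}\ \text{ on }\Omega,\qquad|\{\varrho\le s\}|\le As^{1/A}\ \text{ for }0<s\le1 .
\]
Here $\varrho(x)$ is the minimum of $1$ and the Euclidean distance from $x$ to $\Sigma$.

A solution $Z$ of \eqref{flow} on $\T\times(0,\infty)$ is a \emph{tempered solution with initial value $f$} if, as $t\to0$, we have $Z(\cdot,t)\to f$ locally uniformly on $\Omega$ in the Euclidean sense, and $\max_x\dist(Z(x,t),\ii)=O(\log\frac1t)$.
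\end{definition}

The set $\Sigma$ collects edges and critical points. Morse functions are admissible, and by the \L ojasiewicz inequalities so are all nonconstant real analytic functions on $\T$. The same holds for images pieced together from finitely many such functions along finitely many compact Lipschitz hypersurfaces. If $|Z|$ is bounded, the growth condition just says that $\gamma\ge t^N$ for some $N$ and small $t$.

We write $Z^\varepsilon$ for the solution with initial value $f+\ii\varepsilon$.

\begin{theorem}\label{thm:well}
For every $A$-admissible $f$ there is exactly one tempered solution $Z_f=a+\ii\gamma$ with initial value $f$. With $\kappa=1/(8A^2)$ and constants $C,\varepsilon_0>0$ depending only on $A$ and $d$, it has the following properties.
\begin{enumerate}[\normalfont(i)]
\item For $\varepsilon\le\varepsilon_0$ and $t\ge2\varepsilon^{3/2}$,
\[
\max_x\dist\bigl(Z^\varepsilon(x,t),Z_f(x,t)\bigr)\le C(1+t^{-d/2})\,\varepsilon^\kappa .
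\]
\item If $g$ is $A$-admissible, $\|f-g\|_{L^1}\le\delta\le\varepsilon_0^2$ and $t\ge2\delta^{3/4}$, then
\[
\max_x\dist\bigl(Z_f(x,t),Z_g(x,t)\bigr)\le C(1+t^{-d/2})\,\delta^{\kappa/2}.
\]
\item $\gamma^2\le(\sup f-a)(a-\inf f)$. In particular, $\inf f<a<\sup f$.
\end{enumerate}
\end{theorem}

By uniqueness, $f\mapsto Z_f$ commutes with every increasing fractional linear change of gray values whose pole lies outside $[\inf f,\sup f]$.

Uniqueness does not follow from Proposition~\ref{prop:flow}(i), since two tempered solutions may a priori be at distance $\log\frac1t$ from each other. The flow has to forget its initial layer. The next lemma shows that it does so at a polynomial rate around a linear ramp. Negative curvature damps only those deviations that are transversal to the ramp. As in the theory of hypocoercivity \cite{Vil09}, a correction term passes the damping on to the remaining direction.

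\begin{lemma}\label{lem:lyap}
Let $L\colon\R^d\to\R$ be affine and nonconstant, and let $Y(x,t)=L(x)+\ii\sqrt{2t}\,|\nabla L|$. For every solution $Z$ on an open subset of $\R^d\times(0,\infty)$ there is a smooth function $\Phi$ such that $t^{1/72}\Phi$ is a subsolution and
\[
\cosh\dist(Z,Y)-1\le\Phi\le\tfrac{12}{11}\bigl(\cosh\dist(Z,Y)-1\bigr).
\]
\end{lemma}

\subsection{Behavior for Small Times}
\begin{theorem}\label{thm:short}
Let $f$ be admissible and $Z_f=a+\ii\gamma$.
\begin{enumerate}[\normalfont(i)]
\item Locally uniformly on each open subset of $\Omega$ on which $f$ is $C^4$, we have as $t\to0$
\[
a=f+t\,\PP f+O(t^{3/2}),\qquad\gamma=\sqrt{2t}\,|\nabla f|+O(t^{3/2}).
\]
\item Let $\Sigma$ be a $C^1$ hypersurface near $x_0\in\Sigma$, with unit normal $\nu$ at $x_0$. Assume that on the side of $\pm\nu$ the image agrees with a function $f_\pm$ that is $C^2$ near $x_0$, and that $\nabla f_\pm(x_0)\neq0$. Then
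\[
\lim_{t\to0}Z_f(x_0+\sqrt t\,y,t)=f_\pm(x_0)\qquad\text{whenever }\pm y\cdot\nu>0 .
\]
\end{enumerate}
\end{theorem}

For the heat equation, the limit in (ii) would be an error function profile instead of a jump.

\section{Asymptotic Analysis of the Iteration}\label{sec:conv}
We now let $h\to0$ with $m$ fixed. The proofs are given in Appendix~\ref{app:conv}. Lemma~\ref{lem:comp} allows a barrier argument in the spirit of \cite{BS91}, even though \eqref{flow} is a system. It reduces everything to the initial layer.

\begin{proposition}\label{prop:barrier}
Let $n_0\ge1$, $t_0=n_0\tau$ and $\Lambda\ge1$. Let $Z$ be a solution on $\T\times(0,\infty)$, and assume that $\dist(Z,\ii)\le\Lambda$ and $\dist(z_{n_0},\ii)\le\Lambda$. For $x\in\T$ put
\[
e(x)\coloneqq\max\bigl\{\dist\bigl(z_{n_0}(x'),Z(x',t_0)\bigr):x'\in\GG_h,\ |x'-x|\le\sqrt{t_0}\bigr\},
\]
with $\max\emptyset=0$. Then, with $C=C(d,m)$, for all $n\ge n_0$,
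\[
\max_{x\in\GG_h}\dist\bigl(z_n(x),Z(x,n\tau)\bigr)\le C\bigl(1+(n\tau)^{-d/2}\bigr)\int_\T e\dd x+\frac{C\Lambda^3}{\sqrt{n_0}} .
\]
\end{proposition}

\subsection{Images Corrupted by Cauchy Noise}
No iterated mean filter reduces Cauchy noise, because an average of i.i.d.\ Cauchy variables has the distribution of a single one. One pass of the GMF with a fixed window still leaves errors of order one, and the following passes act nonlinearly on them. The next theorem shows that these errors disappear without leaving a bias.

\begin{theorem}\label{thm:noisy}
Let $(2m+1)^d\ge5$. Let $u\colon\T\to\R$ and $\gamma_*\colon\T\to(0,\infty)$ be bounded and almost everywhere continuous, with $\inf\gamma_*>0$, and put $z_*=u+\ii\gamma_*$. Start Algorithm~\ref{alg} with
\[
z_0(x)=u(x)+\gamma_*(x)\eta_x,\qquad\eta_x\ \text{independent standard Cauchy variables}.
\]
\begin{enumerate}[\normalfont(i)]
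\item Let $n_h\to\infty$ and $n_h\tau\to0$, and let $x_h\in\GG_h$ tend to a continuity point $x$ of $z_*$. Then $\E\cosh\dist(z_{n_h}(x_h),z_*(x))\to1$. Thus both the gray value and the noise level are recovered.
\item Let $Z$ be the solution with initial value $z_*$. For every $t_*>0$,
\[
\sup_{n\tau\ge t_*}\ \max_{x\in\GG_h}\dist\bigl(z_n(x),Z(x,n\tau)\bigr)\to0\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\subsection{Noise-Free Images}
Without noise, more than half of the values in a window may coincide, and then \eqref{gmf} has no minimizer. We therefore start with a small positive scale. Its value does not affect the limit.

\begin{theorem}\label{thm:clean}
Let $f$ be admissible, $m\ge1$ and $N\ge1$. Start Algorithm~\ref{alg} with $z_0=f+\ii\varepsilon_h$, where $h^N\le\varepsilon_h\le h$. Then for every $t_*>0$,
\[
\sup_{n\tau\ge t_*}\ \max_{x\in\GG_h}\dist\bigl(z_n(x),Z_f(x,n\tau)\bigr)\to0 .
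\]
\end{theorem}

\section{Examples}\label{sec:ex}
\paragraph{Sharpening of a Blurred Edge}
On the real line, $Z=\e^{x+\ii\theta(t)}$ solves \eqref{flow} if $\theta'=\cot\theta$, which holds for $\cos\theta=\e^{-t}$. The isometry $z\mapsto(z-1)/(z+1)$ turns it into
\[
a(x,t)=\frac{\sinh x}{\cosh x+\e^{-t}},\qquad\gamma(x,t)=\frac{\sqrt{1-\e^{-2t}}}{\cosh x+\e^{-t}} .
\]
The gray value starts at $\tanh(x/2)$ and tends to $\tanh x$, so the slope at the center increases to twice its initial value. The scale is largest at the edge, as in the experiments of \cite{LPS18}.

\paragraph{Binary Images}
The curve $v\mapsto\tanh v+\ii/\cosh v$ is a geodesic of unit speed. Composed with a solution $v$ of the heat equation, it solves \eqref{flow}. If $f$ takes only the values $\pm1$, then $f+\ii\varepsilon$ is within distance $O(\varepsilon)$ of the point with $v=f\log\frac2\varepsilon$. Consequently,
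\[
\lim_{\varepsilon\to0}Z^\varepsilon(\cdot,t)=\operatorname{sign}(\e^{t\Delta}f)\qquad\text{wherever }\e^{t\Delta}f\ne0 .
\]
The image stays binary and the scale stays zero. This shows that flat parts cannot simply be allowed in Theorem~\ref{thm:well}. They are allowed in Theorem~\ref{thm:noisy}.

\section{Conclusions}\label{sec:concl}
The harmonic map heat flow into the hyperbolic plane is to the generalized myriad filter what the heat equation is to the mean and curvature motion is to the median. Keeping the estimated scale makes the iteration nonexpansive. For admissible images, it leads to a well-posed evolution that starts with backward diffusion across edges and needs no regularization parameter.

Some questions remain open. We have not identified the limit for noise-free images with both flat and nonflat parts, and we do not know whether uniqueness fails without the growth condition. Lemma~\ref{lem:G} holds for arbitrary weights, so the iteration with fixed nonlocal neighborhoods is nonexpansive as well. Its continuum limit on a manifold of patches is not covered by our results.

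\appendix
\section{Appendix}\label{app:filter}
Here we prove the results of Section~\ref{sec:filter}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:G}}]
(i) Up to a constant, the objective equals $2\sum_jw_j\log\cosh(\dist(z,z_j)/2)$. This function is smooth, coercive and strictly convex, and it is defined by distances alone. In the chart $\varphi_z$, its gradient at $z$ is a negative multiple of the left-hand side of \eqref{crit}.

(ii) Move each $z_j$ to $z_j'$ along a geodesic in unit time, with speed at most $b=\max_j\dist(z_j,z_j')$. In a fixed disc chart, with data $\zeta_j$ and minimizer $\mu$, equation \eqref{crit} reads $\sum_jw_j(\zeta_j-\mu)/(1-\bar\mu\zeta_j)=0$. Choose the chart such that $\mu=0$ at the instant considered. Since $\sum_jw_j|\zeta_j|^2<1$, the implicit function theorem applies and gives
\[
\dot\mu-\bar{\dot\mu}\sum_jw_j\zeta_j^2=\sum_jw_j\dot\zeta_j .
\]
The speed bound means $2|\dot\zeta_j|\le b(1-|\zeta_j|^2)$. Hence $2|\dot\mu|(1-\sum_jw_j|\zeta_j|^2)\le b(1-\sum_jw_j|\zeta_j|^2)$, and the minimizer has speed at most $b$.

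(iii) Let $z$ be the minimizer, $\rho=\dist(z,q)$, $d_j=\dist(z,z_j)$, and let $\theta_j$ be the angle at $z$ between $q$ and $z_j$. We use the law of cosines and $\sinh d_j=(\cosh d_j-1)\tanh\frac{d_j}2+2\tanh\frac{d_j}2$ to get
\[
\cosh\dist(z_j,q)=\cosh\rho\cosh d_j-\sinh\rho\sinh d_j\cos\theta_j\ge\cosh\rho-2\sinh\rho\tanh\tfrac{d_j}2\cos\theta_j .
\]
By \eqref{crit}, the last term has weighted sum zero.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:comp}}]
Let $z=G((z_j)_j)$, $\rho=\dist(z,p)$ and $\rho_j=\dist(z,z_j')$. Lemma~\ref{lem:G}(ii), applied with the constant configuration $p$, gives $\rho\le b+C\delta$. We may assume $\rho>b$. Then $|b_j-\rho_j|\le C\delta$. Let $\omega_j$ be the angle at $z$ between $p$ and $z_j'$.
\begin{enumerate}[1.]
\item Use the disc chart centered at $z$ in which $p$ lies on the negative real axis, and denote the image of $z_j$ by $\zeta_j$. The hyperbolic ball of radius $b_j$ around $z_j'$ is a Euclidean disc. Its center is $-c_j\e^{\pm\ii\omega_j}$ and its radius is $c_j+\tanh\frac{b_j-\rho_j}2$, where
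\[
c_j=\frac12\Bigl(\tanh\frac{\rho_j+b_j}2+\tanh\frac{\rho_j-b_j}2\Bigr)=\frac{\sinh\rho_j}{\cosh\rho_j+\cosh b_j}\le\frac{\rho_j}2 .
\]
Since this disc contains $\zeta_j$,
\begin{equation}\label{disc}
\re\zeta_j\le\tanh\frac{b_j-\rho_j}2+c_j(1-\cos\omega_j)\le\frac{b_j-\rho_j\cos\omega_j}2+C\delta^3 .
\end{equation}
\item Now use the disc chart centered at $p$ in which $z$ lies on the positive real axis, and denote the image of $z_j'$ by $\zeta_j'$. The foot of the perpendicular from $z_j'$ to this axis has signed distance $x_j$ from $p$, where $\tanh x_j=2\re\zeta_j'/(1+|\zeta_j'|^2)$. Thus $|x_j|\le C\delta$ and $|\sum_jw_jx_j|\le C\delta^3$. The right triangle formed by $z$, $z_j'$ and the foot yields
\[
\tanh(\rho-x_j)=\tanh\rho_j\cos\omega_j .
\]
If $\cos\omega_j\ge0$, concavity of $\tanh$ on $[0,\infty)$ gives $\rho-x_j\le\rho_j\cos\omega_j$. Otherwise $\rho<x_j$, so that $\rho$ and $\rho_j$ are $O(\delta)$, and the same inequality holds up to $C\delta^3$.
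\end{enumerate}
We insert this into \eqref{disc} and sum with the weights. By \eqref{crit}, we obtain $0\le b-\rho+C\delta^3$.
\end{proof}

\section{Appendix}\label{app:flow}
Here we prove the results of Section~\ref{sec:flow}.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flow}}]
(i) For smooth $\Psi$, the chain rule gives $(\partial_t-\Delta)\Psi(Z)=-\sum_k\operatorname{Hess}\Psi(\partial_kZ,\partial_kZ)$. A general convex $\Psi$ is smoothed by averaging over isometries close to the identity. For the distance, apply the chain rule on $\HH\times\HH$ to the smooth convex function $(\dist^2+\delta^2)^{1/2}$ and let $\delta\to0$. A residual adds at most $R$.

(ii) By \cite{ES64}, the flow between closed manifolds has a global smooth solution for smooth data if the target has nonpositive curvature. For smooth $z_*$, we project to a closed hyperbolic surface and lift this solution. By (i), it stays in any ball that contains the data, and $\dist(Z,Z')(\cdot,t)\le\e^{t\Delta}\dist(Z,Z')(\cdot,0)$. Mollifying $z_*$ and using (iii) gives existence in general. Uniqueness holds because $\int_\T\dist(Z,Z')\dd x$ is nonincreasing.

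(iii) By the Bochner formula \cite{ES64}, the squared hyperbolic norm $\|\nabla Z\|^2$ is a subsolution. The Hessian of $\frac12\dist(\cdot,\ii)^2$ dominates the metric. So $t\|\nabla Z\|^2+\frac12\dist(Z,\ii)^2$ is a subsolution, and $\|\nabla Z\|\le\Lambda/\sqrt t$. Applying (i) to the distance from $Z(x,t')$ gives $\dist(Z(x,t''),Z(x,t'))\le C\Lambda\sqrt{(t''-t')/t'}$ for $t''>t'$. Hence, on the cylinder $|x'-x|\le2\lambda$, $|t'-t|\le\lambda^2/2$, the function $\varphi_p\circ Z$ stays in a fixed compact part of the disc and has gradient $O(1/\lambda)$. After rescaling by $\lambda$, the interior $L^p$ and Schauder estimates for the heat operator yield the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lyap}}]
After a rotation of $\R^d$ and an isometry of $\HH$, we have $Y=x_1+\ii\sigma$ with $\sigma=\sqrt{2t}$. We regard $Z$ and $Y$ as points of the hyperboloid and put $\LL=\sigma^2(\partial_t-\Delta)$. The flow then reads $\LL Z=-EZ$ with $E=\sigma^2\|\nabla Z\|^2$.
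\begin{enumerate}[1.]
\item Let $e_0=Y$, and let $e_1,e_2$ be the unit tangent vectors at $Y$ that point to the right and upward. Then
\[
\sigma\partial_1e_0=e_1,\quad\sigma\partial_1e_1=e_0+e_2,\quad\sigma\partial_1e_2=-e_1,\quad\sigma^2\partial_te_0=e_2,\quad\sigma^2\partial_te_2=e_0 ,
\]
so that $\LL e_0=-e_0$ and $\LL e_2=2e_0+e_2$. Write $Z=X_0e_0+X_1e_1+X_2e_2$ and $V=\sigma\partial_1Z$. Then $X_0=\cosh\dist(Z,Y)$ and $X_0^2=1+X_1^2+X_2^2$. With $D\coloneqq(E+1)X_0-2\langle V,e_1\rangle$, the product rule gives
\[
\LL X_0=-D,\qquad\LL X_2=-D+(E-1)(X_0-X_2).
\]
\item Put $k=X_2/X_0\in(-1,1)$ and $q=\sqrt{1-k^2}$. The vectors $(e_1+X_1Z)/(qX_0)$ and $(e_2+ke_0)/q$ form an orthonormal basis of the tangent plane at $Z$. Let $v_1,v_2$ be the coordinates of $V$ in this basis, and let $R=E-v_1^2\ge v_2^2$. Since $\langle V,e_1\rangle=qX_0v_1$,
\[
D=X_0\bigl((v_1-q)^2+R+k^2\bigr),\qquad E-1=(v_1-q)^2+2q(v_1-q)+R-k^2 .
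\]
In particular, $D\ge0$ and $X_0|k|\,|E-1|\le2D$. With $\beta=\sigma\partial_1k$ we obtain
\begin{equation}\label{corr}
\LL\frac{X_2^2}{X_0}=(k^2-2k)D+2k(1-k)(E-1)X_0-2X_0\sigma^2|\nabla k|^2\le11D-2X_0\beta^2 .
\end{equation}
\item Differentiating $k$ gives $X_0\beta=qv_2-(1-k)X_1$. Therefore $|X_1|\le X_0(|k|+|v_2|+|\beta|)$, and
\begin{equation}\label{gap}
X_0-1\le\frac{X_1^2+X_2^2}{X_0}\le4D+3X_0\beta^2 .
\end{equation}
\end{enumerate}
Define $\Phi=X_0-1+X_2^2/(22X_0)$. The two-sided bound follows from $X_2^2/X_0\le2(X_0-1)$. By \eqref{corr} and \eqref{gap},
\[
\LL\Phi\le-\frac D2-\frac{X_0\beta^2}{11}\le-\frac{X_0-1}{33}\le-\frac\Phi{36}.
\]
This means $(\partial_t-\Delta)\Phi\le-\Phi/(72t)$.
\end{proof}

We need two auxiliary lemmas. Throughout, $\ell_t\coloneqq\sqrt t\log\frac1t$, and $B(x,\ell)$ is a closed Euclidean ball. For $x\in\Omega$, we denote by $L_x$ the affine Taylor polynomial of $f$ at $x$ and put
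\[
Y_f(x,t)\coloneqq f(x)+\ii\sqrt{2t}\,|\nabla f(x)| .
\]

\begin{lemma}\label{lem:loc}
Let $0\le s<t\le\frac13$ and $B=B(x,\ell_t)$. Let $U\ge0$ be a subsolution on $B\times(s,t]$ that tends to $U_s$ in $L^1(B)$ at time $s$. Then, for every $N$,
\[
U(x,t)\le\int_BK_{t-s}(x-y)U_s(y)\dd y+C_Nt^N\int_s^t\sup_BU(\cdot,t')\dd t' .
\]
\end{lemma}
\begin{proof}
Apply Duhamel's formula to $\chi U$, where $\chi$ is a standard cutoff function supported in $B$ and equal to one on $B(x,\ell_t/2)$. After an integration by parts, the error term integrates $U$ against a function bounded by $2|\nabla\chi||\nabla K_{t-t'}|+|\Delta\chi|K_{t-t'}$. This function vanishes on $B(x,\ell_t/2)$, and its spatial integral is at most $C\ell_t^{-2}\exp(-c\ell_t^2/t)\le C_Nt^N$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $Z$ be a tempered solution with admissible initial value $f$, and write $\Lambda=\log\frac1t$.
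\begin{enumerate}[\normalfont(i)]
\item For every $M$ there are $c,C,t_M>0$ with the following property. If $t\le t_M$, $B(x,2\ell_t)\subset\Omega$, and $M^{-1}\le|\nabla f|\le M$, $|\nabla^2f|\le M$ on this ball, then
\[
|Z(x,t)-f(x)|\le C\sqrt t\,\Lambda,\qquad\im Z(x,t)\ge c\sqrt t\,\Lambda^{-2}.
\]
\item $\dist(Z,Y_f)\to0$ locally uniformly on $\Omega$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=B(x,\ell_t)$.
\begin{enumerate}[1.]
\item Let $U$ be the distance from $Z$ to the convex set $\{|q-f(x)|\le(M+1)\ell_t\}$. On $B$, it vanishes for all sufficiently small times, and it is at most $C\log\frac1{t'}$ at time $t'\le t$. Lemma~\ref{lem:loc} with $s=0$ gives $U(x,t)\le1$. Hence $|Z(x,t)-f(x)|\le\e(M+1)\ell_t$. This step used the hypotheses only on $B$.
\item Let $s=t\Lambda^{-6}$, so that $\ell_s$ is comparable to $\sqrt t\,\Lambda^{-2}$. Let $a_0=\re Z(x,t)$, and let $U$ be the distance from $Z$ to $\{|q-a_0|\ge\ell_s\}$. Then $U\le C\Lambda$ on $B\times[s,t]$. By step~1, $U(y,s)>0$ with $y\in B$ implies $|f(y)-a_0|\le C\ell_s$. On $B$, the derivative of $f$ in the direction of $\nabla f(x)$ is at least $1/(2M)$. So the set of these $y$ meets each line in that direction in length at most $C\ell_s$, and its mass under $K_{t-s}(x-\cdot)$ is at most $C\Lambda^{-2}$. Lemma~\ref{lem:loc} gives $U(x,t)\le1$ for small $t$, that is, $\im Z(x,t)\ge\ell_s/\e$. This proves (i).
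\item Let $x$ range over a compact subset of $\Omega$, and now put $s=t^{3/2}$. Take $\Phi$ from Lemma~\ref{lem:lyap} with $L=L_x$. On $B$ we have $|f-L_x|\le C\ell_t^2\le\sqrt s$. Thus (i), used at time $s$, shows $\Phi(\cdot,s)\le C\Lambda^4$ on $B$. By the growth condition, $\Phi\le t^{-C}$ on $B\times[s,t]$. Lemma~\ref{lem:loc} with large $N$ yields
\[
\Phi(x,t)\le C(s/t)^{1/72}\Lambda^4+Ct\to0 .
\]
At the point $(x,t)$, the ramp of Lemma~\ref{lem:lyap} equals $Y_f$, so (ii) follows.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:well}}]
\begin{enumerate}[1.]
\item \emph{The initial layer of $Z^\varepsilon$.} For small $\varepsilon$, put $t_\varepsilon=\varepsilon^{3/2}$ and $s_\varepsilon=\varepsilon^{1/(8A)}$. Let $\varrho(x)\ge s_\varepsilon$ and $\varepsilon'\in[\varepsilon/2,\varepsilon]$. On $B(x,s_\varepsilon/2)$, which contains $B=B(x,\ell_{t_\varepsilon})$, we have
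\begin{equation}\label{good}
|\nabla f|\ge c\,\varepsilon^{1/8},\qquad|\nabla f|+|\nabla^2f|\le C\varepsilon^{-1/8}.
\end{equation}
We compare $Z^{\varepsilon'}$ with the exact solution $Y'=L_x+\ii(\varepsilon'^2+2t|\nabla f(x)|^2)^{1/2}$. On $B$, their initial distance is at most $C\ell_{t_\varepsilon}^2\varepsilon^{-9/8}\le C\varepsilon^{1/4}$. On $B\times[0,t_\varepsilon]$, it is at most $C\log\frac1\varepsilon$. Moreover, $\dist(Y',Y_f)\le\varepsilon^2/(t_\varepsilon|\nabla f(x)|^2)\le C\varepsilon^{1/4}$ at $(x,t_\varepsilon)$. Lemma~\ref{lem:loc} gives
\begin{equation}\label{layer}
\dist\bigl(Z^{\varepsilon'}(x,t_\varepsilon),Y_f(x,t_\varepsilon)\bigr)\le C\varepsilon^{1/4}\qquad\text{if }\varrho(x)\ge s_\varepsilon .
\end{equation}
\item \emph{Convergence.} By the maximum principle, $\dist(Z^\varepsilon,Z^{\varepsilon'})\le\log2$ everywhere. The set $\{\varrho<s_\varepsilon\}$ has measure at most $A\varepsilon^\kappa$. With \eqref{layer}, the $L^1$ norm of $\dist(Z^\varepsilon,Z^{\varepsilon'})$ at time $t_\varepsilon$ is at most $C\varepsilon^\kappa$. Hence this distance is at most $C(1+t^{-d/2})\varepsilon^\kappa$ for $t\ge2t_\varepsilon$. Summing over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ shows that $Z^\varepsilon$ converges to a map $Z_f$ with values in $\HH$, and that (i) holds. By Proposition~\ref{prop:flow}(iii), applied after a time shift, $Z_f$ is a smooth solution.
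\item \emph{The limit is tempered.} Choose $N\ge1$ with $N\kappa>d/2$ and put $\varepsilon=t^N$. For small $t$, (i) gives $\dist(Z_f,Z^\varepsilon)\le1$ at time $t$. Since $\dist(Z^\varepsilon,\ii)\le C\log\frac1\varepsilon$ at all times, the growth condition holds. As $\varepsilon\le\ell_t$, step~1 in the proof of Lemma~\ref{lem:layer} applies to $Z^\varepsilon$. It shows that $Z_f(x,t)$ is within distance $2$ of $\{|q-f(x)|\le C\ell_t\}$, locally uniformly on $\Omega$. So $Z_f$ has the initial value $f$.
\item \emph{Uniqueness.} Let $Z$ be another tempered solution and $U=\dist(Z,Z_f)$. Then $U\le C\log\frac1t$ for small $t$, and $U\to0$ locally uniformly on $\Omega$ by Lemma~\ref{lem:layer}(ii). Lemma~\ref{lem:loc} with $s=0$ gives $U(x,t)\le Ct$ for all $x$ with $\varrho(x)>\ell_t$. Therefore
\[
\int_\T U(x,t)\dd x\le Ct+C\ell_t^{1/A}\log\tfrac1t\to0\qquad\text{as }t\to0 .
\]
The integral is nonincreasing in $t$, so $U=0$.
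\item \emph{Remaining claims.} We have $\dist(f+\ii\varepsilon,g+\ii\varepsilon)\le|f-g|/\varepsilon$. So (ii) follows from Proposition~\ref{prop:flow}(i) and from (i) with $\varepsilon=\sqrt\delta$. Finally, write $[\inf f,\sup f]=[c_0-R,c_0+R]$. The convex set $\{|q-c_0|^2\le R^2+\varepsilon^2\}$ contains the initial values of $Z^\varepsilon$, and hence all its values. Letting $\varepsilon\to0$ gives (iii).\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:short}}]
(i) Insert $Y=Y_f+t\,\PP f$ into \eqref{flow}. Since $\PP f=\Delta f-2\nabla f\cdot\nabla\log|\nabla f|$, the residual of the first equation is $O(t)$. In the second one, the terms of order $t^{-1/2}$ cancel, and the residual is $O(\sqrt t)$. As $\im Y$ is of order $\sqrt t$, the hyperbolic length of the residual is locally bounded by some $R$. So $U=\max\{\dist(Z_f,Y)-Rt,0\}$ is a subsolution. By Lemma~\ref{lem:layer}(ii), it tends to zero locally uniformly as $t\to0$. Lemma~\ref{lem:loc} gives $\dist(Z_f,Y)=O(t)$, and hence $|Z_f-Y|=O(t^{3/2})$.

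(ii) By symmetry, let $y\cdot\nu>0$. Put $x=x_0+\sqrt t\,y$, $B=B(x,\ell_t)$, $\Lambda=\log\frac1t$, $s=t\Lambda^{-6}$ and
\[
U=\log\frac{|Z_f-f_+(x_0)|^2}{\im Z_f}.
\]
This is a subsolution with $|U|\le C\Lambda$ on $B\times[s,t]$. At the points of $B$ farther than $2\ell_s$ from $\Sigma$, Lemma~\ref{lem:layer}(i) applies at time $s$ with a fixed $M$. It gives $U(\cdot,s)\le-\frac\Lambda2+C\log\Lambda$ on the side of $\nu$, and $U(\cdot,s)\le\frac\Lambda2+C\log\Lambda$ on the other side. Since $\ell_s=o(\sqrt t)$, the masses of these two sets under $K_{t-s}(x-\cdot)$ tend to $\pi_+$ and $1-\pi_+$, where $\pi_+=\int_{\{y'\cdot\nu>0\}}K_1(y-y')\dd y'>\frac12$. Lemma~\ref{lem:loc}, applied to $U+C\Lambda$, yields
\[
U(x,t)\le-\bigl(\pi_+-\tfrac12+o(1)\bigr)\Lambda\to-\infty .
\]
It remains to note that $|Z_f-f_+(x_0)|\le\e^U$.
\end{proof}

\section{Appendix}\label{app:conv}
Here we prove the results of Section~\ref{sec:conv}. We denote the linear window average by $Sg(x)=|W|^{-1}\sum_{v\in W}g(x+v)$.

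\begin{proof}[\textbf{Proof of Proposition~\ref{prop:barrier}}]
The left-hand side is at most $2\Lambda$, so we may assume that $\Lambda/\sqrt{n_0}$ is small. Put $b(\cdot,t)=C_0\e^{(t-t_0/2)\Delta}e$. By the definition of $e$, we can choose $C_0=C_0(d)$ such that $\dist(z_{n_0},Z(\cdot,t_0))\le b(\cdot,t_0)$ on $\GG_h$. For $t\ge t_0$, we have $|\partial_t^j\nabla^kb|\le C_{j,k}\Lambda t^{-j-k/2}$. With $\delta_n=C_1\Lambda/\sqrt n$ and $C_1$ large, we show by induction that
\begin{equation}\label{ind}
\dist\bigl(z_n(x),Z(x,n\tau)\bigr)\le b(x,n\tau)+r_n,\qquad r_n\coloneqq C_2\sum_{k=n_0}^{n-1}\delta_k^3 .
\end{equation}
Fix $x\in\GG_h$, and let $p=Z(x,(n+1)\tau)$ and $\zeta=\varphi_p\circ Z$. In this chart the flow reads
\[
\partial_t\zeta=\Delta\zeta+\frac{2\bar\zeta\,\nabla\zeta\cdot\nabla\zeta}{1-|\zeta|^2}.
\]
So both $\zeta$ and $\partial_t\zeta-\Delta\zeta$ vanish at $(x,(n+1)\tau)$. The window is symmetric and has covariance $2\tau I$. Taylor's formula and Proposition~\ref{prop:flow}(iii) therefore give
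\[
|\zeta(x+v,n\tau)|\le\delta_n\quad(v\in W),\qquad|S\zeta(x,n\tau)|\le\delta_n^3 .
\]
Likewise, $b(\cdot,n\tau)$ varies by at most $\delta_n$ on $x+W$, and $Sb(x,n\tau)\le b(x,(n+1)\tau)+\delta_n^3$. Lemma~\ref{lem:comp} with $z_v'=Z(x+v,n\tau)$ and $b_v=b(x+v,n\tau)+r_n$ yields \eqref{ind} for $n+1$, if $C_2$ is large enough.

Finally, $r_n\le C\Lambda^3/\sqrt{n_0}$, and $b(\cdot,t)\le C(1+t^{-d/2})\int_\T e\dd x$ for $t\ge t_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:noisy}}]
Almost surely there are no ties, so $z_1$ is well defined. By Lemma~\ref{lem:G}(iii) and \eqref{mink},
\begin{equation}\label{lin}
\cosh\dist(z_n(x),q)\le-\bigl\langle S^{n-k}X(z_k)(x),X(q)\bigr\rangle\qquad\text{for all }q\in\HH,\ n\ge k\ge1 .
\end{equation}
We will use the weak law of large numbers in the following form: for a centered, uniformly integrable field with a fixed range of dependence, weighted averages tend to zero in $L^1$ if the largest weight tends to zero. This follows by truncation and a variance bound.
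\begin{enumerate}[1.]
\item \emph{Moments.} In the chart $\varphi_\ii$, the samples are independent points $\e^{\ii\theta}$ of the circle with uniformly bounded densities. Let $R=\dist(z_1(x),\ii)$, and measure angles from the direction of $z_1(x)$. Seen from $z_1(x)$, a sample has the angle $\theta'$ with $\tan\frac{\theta'}2=\e^R\tan\frac\theta2$. So $|\theta|\ge M\e^{-R}$ implies $\cos\theta'\le-1+8/M^2$. By \eqref{crit}, the values $\cos\theta'$ in the window sum to zero. As $|W|$ is odd, the choice $M^2>8|W|$ forces at least $(|W|+1)/2\ge3$ samples into an arc of length $2M\e^{-R}$. Hence $\mathbb P(R\ge r)\le C\e^{-2r}$. With \eqref{lin}, the vectors $X(z_n(x))$ are bounded in $L^{3/2}$, uniformly in $n\ge1$, $x$ and $h$.

\item \emph{Constant images.} In this step, run the iteration on the infinite grid with i.i.d.\ samples from $C(\ii)$. Put $\rho_n=\dist(z_n(0),\ii)$ and $\mu_n=\E\cosh\rho_n$. By \eqref{lin}, $\mu_n$ decreases to some $\mu_\infty\ge1$. Both $C(\ii)$ and equation \eqref{crit} are invariant under rotations about $\ii$. So the law of $z_k(x)$ is invariant as well, and $\E X(z_k(x))=(\mu_k,0,0)$. For fixed $k$, the law of large numbers gives
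\[
V^{(n)}\coloneqq S^{n-k}X(z_k)(0)\to(\mu_k,0,0)\qquad\text{in }L^1\text{ as }n\to\infty.
\]
Divide \eqref{lin} by $\cosh\dist(q,\ii)$, and let $q$ tend to infinity along the ray from $\ii$ that points away from $z_n(0)$. This yields
\[
\e^{\rho_n}\le V^{(n)}_0+|V^{(n)}_1|+|V^{(n)}_2| .
\]
Since $\e^\rho\ge2\cosh\rho-1$ for $\rho\ge0$, we obtain $2\mu_\infty-1\le\mu_k$ for every $k$. Therefore $\mu_\infty=1$.

\item \emph{Proof of (i).} Fix $k$, and let pixels $y_h$ tend to a continuity point $x$ of $z_*$. The value $z_k(y_h)$ is a fixed function of finitely many samples. Their joint law tends in total variation to that of i.i.d.\ samples from $C(z_*(x))$. By equivariance and steps~1 and~2,
\begin{equation}\label{mean}
\E X(z_k(y_h))\to\mu_kX(z_*(x)).
\end{equation}
If $n_h\tau\to0$, the weights of $S^{n_h-k}$ at $x_h$ concentrate at $x$. Thus \eqref{lin} and \eqref{mean} give $\limsup_h\E\cosh\dist(z_{n_h}(x_h),z_*(x))\le\mu_k$. Now let $k\to\infty$.

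\item \emph{Proof of (ii).} Fix $t_1\in(0,t_*)$ and put $n_0=\lceil t_1/\tau\rceil$. For fixed $k$ and continuous $\psi$, relation \eqref{mean}, dominated convergence and the law of large numbers show
\[
h^d\sum_{y\in\GG_h}\psi(y)X(z_k(y))\to\mu_k\int_\T\psi\,X(z_*)\dd y\qquad\text{in probability.}
\]
The total masses $h^d\sum_y|X(z_k(y))|$ are bounded in probability. By the local limit theorem, $h^{-d}$ times the kernel of $S^{n_0-k}$ converges uniformly to the periodic heat kernel at time $t_1$. The translates of this kernel form a compact subset of $C(\T)$. Hence $S^{n_0-k}X(z_k)-\mu_k\e^{t_1\Delta}X(z_*)\to0$ uniformly on $\GG_h$, in probability. Since $\mu_k\to1$, inequality \eqref{lin} gives
\[
\cosh\dist(z_{n_0}(x'),q)\le F(x',q)+o(1),\qquad F(\cdot,q)\coloneqq\e^{t_1\Delta}\cosh\dist(z_*,q).
\]
Here $o(1)$ tends to zero in probability, uniformly in $x'\in\GG_h$ and in $q$ from a compact set. By Proposition~\ref{prop:flow}(i), the same bound holds for $Z(x',n_0\tau)$.

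So, with probability tending to one, Proposition~\ref{prop:barrier} applies with a constant $\Lambda$. Choosing $q=z_*(x)$, we get
\[
e(x)\le2\sup_{|x'-x|\le2\sqrt{t_1}}\arcosh F\bigl(x',z_*(x)\bigr)+o(1).
\]
The supremum is bounded independently of $t_1$. As $t_1\to0$, it tends to zero at every continuity point of $z_*$, and so does its integral. We let first $h\to0$ and then $t_1\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clean}}]
\begin{enumerate}[1.]
\item \emph{Affine images.} Let $L$ be affine and nonconstant, and put $\sigma=\sqrt{2\tau}\,|\nabla L|$ and $\xi_v=\nabla L\cdot v/\sigma$ for $v\in W$. The numbers $\xi_v$ are symmetric and bounded, and their mean square is one. Along the coordinate direction in which $\nabla L$ is largest, consecutive $\xi_v$ differ by at least $2c_0$, where $c_0=c_0(d,m)>0$. So every open interval of length $2c_0$ contains at most a third of them.

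By equivariance, the iterates of $L+\ii\sigma g_0$ with $g_0>0$ have the form $L+\ii\sigma g_n$. The real part of \eqref{crit} reads
\begin{equation}\label{rec}
\frac1{|W|}\sum_{v\in W}\frac{\xi_v^2+g_n^2-g_{n+1}^2}{\xi_v^2+(g_n+g_{n+1})^2}=0 .
\end{equation}
Thus $g_{n+1}^2-g_n^2$ is a weighted mean of the $\xi_v^2$. For $n=0$, all summands are at least $-1$, and those with $|\xi_v|\ge c_0$ are at least $1-4g_1^2/c_0^2$. Hence $g_1\ge c$. For $n\ge1$, the weights agree up to a factor $1+Cg_n^{-2}$. This gives first $g_n^2\ge cn$, and then
\begin{equation}\label{gn}
g_n^2=g_0^2+n+O(\log(n+1)),
\end{equation}
uniformly in $L$ and $g_0$.

\item \emph{Stability of the first pass.} If the points $\xi_v+\ii g_0$ are shifted by real errors tending to zero, then $G$ changes by $o(1)$ in hyperbolic distance, uniformly in $L$ and $g_0$. For $g_0\ge1$, this is Lemma~\ref{lem:G}(ii). The configurations with $0\le g_0\le1$ form a compact set. For each of them the objective in \eqref{gmf} has a unique minimizer, since no value carries weight above $\frac13$. The objective is convex and depends continuously on the configuration, so the minimizer is continuous at each of them. Compactness gives the uniformity.

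\item \emph{The initial layer.} Put $n_0=\lceil h^{-1/3}\rceil$ and $t_0=n_0\tau$, and define $\varepsilon$ by $\varepsilon^{3/2}=t_0$. Then $\varepsilon^{-1/4}$ is of order $h^{-5/18}$. Let $x\in\GG_h$ with $\varrho(x)\ge s_\varepsilon=\varepsilon^{1/(8A)}$. The value $z_{n_0}(x)$ depends only on pixels within distance $Cn_0h\le s_\varepsilon/2$ of $x$. Take $L=L_x$ and $g_0=\varepsilon_h/\sigma$. By \eqref{good}, we have on these pixels
\[
\frac{|f-L|}{\sigma}\le Cn_0^2h\,\varepsilon^{-1/4}\le Ch^{1/18},\qquad\text{and}\qquad\frac{g_0^2}{n_0}\le\frac{C\varepsilon^{-1/4}}{n_0}\le Ch^{1/18}.
\]
We use step~2 for the first pass and Lemma~\ref{lem:G}(ii) for the others. With \eqref{gn}, this gives $\dist(z_{n_0}(x),Y_f(x,t_0))=o(1)$. By \eqref{layer}, also $\dist(z_{n_0}(x),Z^\varepsilon(x,t_0))=o(1)$, uniformly in these $x$.

\item \emph{Conclusion.} All values of $z_n$ and of $Z^\varepsilon$ are within distance $\Lambda=C\log\frac1h$ of $\ii$. We apply Proposition~\ref{prop:barrier} with $Z=Z^\varepsilon$. Since $\sqrt{t_0}\le s_\varepsilon$, step~3 gives $e=o(1)$ on $\{\varrho\ge2s_\varepsilon\}$, while $e\le2\Lambda$ elsewhere. Hence
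\[
\int_\T e\dd x\le o(1)+C\Lambda\varepsilon^\kappa\to0,\qquad\frac{\Lambda^3}{\sqrt{n_0}}\to0 .
\]
Finally, $Z^\varepsilon\to Z_f$ uniformly on $\T\times[t_*,\infty)$ by Theorem~\ref{thm:well}(i).\qedhere
\end{enumerate}
\end{proof}

\end{document}
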